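\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\title{\textbf{Short Proofs of the Calculus Rules for the Generalized
Hadamard Product and the Eigenvalues of Symmetric Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
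In \cite{SendovB}, Sendov proved two rules describing how block-constant
tensors respond to a perturbation of a symmetric matrix. We deduce both
from one observation: such a tensor, written along the diagonal of a
matrix, commutes with the Kronecker powers of all block-diagonal
matrices. The first rule then reduces to computing a commutator, and the
second to moving one factor past another. The only perturbation result we
quote is Weyl's inequality. The argument also gives the first rule with a
quadratic remainder, and with no convergence assumption on the
eigenvectors.
\end{abstract}

\noindent{\bf Keywords:} spectral functions, eigenvalues, Hadamard
product, Kronecker product, divided differences, perturbation theory.

\noindent{\bf Mathematics Subject Classification (2020):}
primary: 15A18, 47A55; secondary: 15A69.

%**********************************************************************
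\section{Introduction}

The purpose of this note is to simplify the proofs of two rules used to
differentiate {\it spectral functions}. These are the functions of a
symmetric matrix $X$ that can be written as $f(\lambda(X))$, where
$\lambda(X)$ lists the eigenvalues of $X$ and $f$ is unchanged by
permutations of its arguments. They are awkward to differentiate because,
near a matrix with a repeated eigenvalue, the eigenvalues need not be
differentiable and the eigenvectors need not be continuous.

The gradient of a spectral function was found by Lewis \cite{Lewis}, and
the Hessian by Lewis and Sendov \cite{LewisSendov}. To reach higher orders,
Sendov introduced a generalized Hadamard product \cite{SendovA}, developed
its calculus \cite{SendovB}, and applied it in \cite{SendovC}; see also
\cite{Sendov07}. The main results of \cite{SendovB} are its Theorems~5.1
and~5.4. The first accounts for the motion of the eigenvectors, and the
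second for the motion of the eigenvalues. The proof of the first starts
from a nine-part lemma in \cite{LewisSendov}, condenses it, in six cases,
into an expansion for inner products of parts of eigenvectors, and then
compares the two sides of the formula in four further cases.

Two shorter routes are available if one is willing to quote more. The
tensor being differentiated is a combination of tensor products of
spectral projections, so one can obtain the derivatives of these
projections from the contour integral of the resolvent \cite{Kato} and
apply the product rule. Alternatively, one can regard it as a locally
constant function of several matrices, and use Veysseire's functional
calculus with its differentiation theorem \cite[Theorem~23]{Veysseire}.
Either route first needs a theorem on differentiating a function of a
matrix.

The proof below needs no such theorem, and no spectral projections or case
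analysis of multi-indexes. The eigenvalue equation shows directly that,
up to second order, any ordered eigenvector matrix of a perturbed diagonal
matrix is $(I+K)B$. Here $K$ is explicit and linear in the perturbation,
and $B$ is block-diagonal. All the irregular behaviour is in $B$, and $B$
cancels. What remains is a commutator, whose entries are Sendov's divided
differences. The same cancellation gives the second rule.

The ingredients are not new. The matrix $K$ is the classical
Rayleigh--Schr\"odinger correction. Carlsson \cite[Section~2]{Carlsson}
uses it, with the opposite sign, to remove the off-diagonal blocks of a
perturbation, and Lemma~\ref{lem:eig} is a form of this standard fact.
Diagonal operators on tensor products appear in
\cite[Remark~12]{Veysseire}. Orthogonal invariance and commutators have
been used to differentiate spectral functions in \cite{GHR} and, for the
Hessian, in \cite{DK}. The definitions and the two rules are Sendov's. Our
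contribution is only the short derivation.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:had} translates
the generalized Hadamard product into the language of Kronecker products,
and Section~\ref{sec:eig} contains the one estimate that we need. The two
rules are Theorems~\ref{thm:out} and~\ref{thm:in} in
Section~\ref{sec:main}. Section~\ref{sec:last}, which is not needed for
them, recovers the eigenvector expansion on which the original proof was
built.

%**********************************************************************
\section{Notation and definitions}
\label{sec:not}

We keep to the notation of \cite{SendovB}. Thus $\N_k=\{1,\dots,k\}$, and
$S^n$ and $O^n$ are the sets of real symmetric and orthogonal $n\times n$
matrices. Entries are indicated by superscripts, and $\|\cdot\|$ is the
Frobenius norm. The diagonal matrix with diagonal $x$ is $\Diag x$, and the
diagonal of a matrix $H$ is $\diag H$. The set $\R^n_\downarrow$ consists
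of the vectors with nonincreasing coordinates, and
$\lambda(A)\in\R^n_\downarrow$ is the vector of eigenvalues of $A\in S^n$.
Weyl's inequality \cite[Corollary~III.2.6]{Bhatia} gives
\begin{equation}
\label{weyl}
|\lambda_j(A+E)-\lambda_j(A)|\le\|E\|
\quad\text{for all } A,E\in S^n \text{ and } j\in\N_n .
\end{equation}

A vector $\mu\in\R^n$ is fixed throughout. We write $i\sim j$ when
$\mu_i=\mu_j$, and call the equivalence classes {\it blocks}. The matrix
$H_\inn$ is obtained from $H$ by setting to zero the entries $H^{ij}$ with
$i\not\sim j$, and $H_\out=H-H_\inn$. We call $H$ {\it block-diagonal} if
$H=H_\inn$.

Bold letters are multi-indexes $\bi=(i_1,\dots,i_k)\in\N_n^k$. A
{\it $k$-tensor} is a real array $T=(T^{\bi})$, and
$\langle S,T\rangle=\sum_{\bi}S^{\bi}T^{\bi}$. The tensor $T$ is
{\it block-constant} if $T^{\bi}=T^{\bp}$ whenever $i_s\sim p_s$ for all
$s$. The entries of a $(k+1)$-tensor $S$ are written $S^{\bi a}$ with
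$a\in\N_n$, and for $h\in\R^n$ we set
$(S[h])^{\bi}=\sum_a S^{\bi a}h^a$.

The entries of a $2k$-tensor $Y$ are written $Y^{\bi;\bj}$. It acts on $k$
matrices, and is {\it conjugated} by $U\in O^n$, according to
\[
Y[H_1,\dots,H_k]=\sum_{\bi,\bj}Y^{\bi;\bj}\prod_{s=1}^k H_s^{i_sj_s},
\qquad
(UYU^T)^{\bi;\bj}=\sum_{\bp,\bq}Y^{\bp;\bq}
\prod_{s=1}^k U^{i_sp_s}U^{j_sq_s}.
\]
We write $Y[H]$ for $Y[\cdot,\dots,\cdot,H]$.

%**********************************************************************
\section{Generalized Hadamard product and Kronecker powers}
\label{sec:had}

Let $\sigma$ be a permutation of $\N_k$, and put
$\bj\sigma=(j_{\sigma(1)},\dots,j_{\sigma(k)})$. The {\it $\sigma$-Hadamard
product} of $k$ matrices, and the $2k$-tensor $\Diag^\sigma T$ associated
with a $k$-tensor $T$, are defined by
\[
(H_1\circ_\sigma\cdots\circ_\sigma H_k)^{\bi}
=\prod_{s=1}^k H_s^{i_si_{\sigma^{-1}(s)}},
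\qquad
(\Diag^\sigma T)^{\bi;\bj}=
\begin{cases}T^{\bi},&\text{if }\bi=\bj\sigma,\\
0,&\text{otherwise.}\end{cases}
\]
Put $\tilde H_s=U^TH_sU$. Summing over $\bi$ and $\bj$ first shows that
$(UYU^T)[H_1,\dots,H_k]=Y[\tilde H_1,\dots,\tilde H_k]$. For
$Y=\Diag^\sigma T$ the nonzero terms on the right have
$j_s=i_{\sigma^{-1}(s)}$, and we get the identity from \cite{SendovA}
\begin{equation}
\label{had}
\big(U(\Diag^\sigma T)U^T\big)[H_1,\dots,H_k]
=\langle T,\tilde H_1\circ_\sigma\cdots\circ_\sigma\tilde H_k\rangle .
\end{equation}

For $l\in\N_k$, let $\sigma_{(l)}$ be the permutation of $\N_{k+1}$ that
sends $l$ to $k+1$, sends $k+1$ to $\sigma(l)$, and otherwise agrees with
$\sigma$. Let $\sigma_{(k+1)}$ be the extension of $\sigma$ that fixes
$k+1$.

We shall compute with ordinary matrices whose rows and columns are indexed
by $\N_n^k$. Let $D_T$ be the diagonal matrix with entries $T^{\bi}$. For
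an $n\times n$ matrix $H$, let
\[
H^{\otimes k}=H\otimes\cdots\otimes H,
\qquad
H_{[l]}=I\otimes\cdots\otimes H\otimes\cdots\otimes I
\quad(H\text{ in position }l),
\]
so that $(H^{\otimes k})^{\bi\bp}=\prod_sH^{i_sp_s}$ and
$H_{[l]}^{\bi\bp}=H^{i_lp_l}\prod_{s\ne l}\delta_{i_sp_s}$. Kronecker
products multiply factor by factor; in particular, $U^{\otimes k}$ is
orthogonal when $U$ is. The first lemma only unwinds the definitions.

\begin{lemma}
\label{lem:dict}
Let $T$ be a $k$-tensor, $S$ a $(k+1)$-tensor, $H\in S^n$, $U\in O^n$, and
$W=U^{\otimes k}$. For all $\bi,\bj$ and $l\in\N_k$, with $\bp=\bj\sigma$,
\begin{align}
\label{d1}
\big(U(\Diag^\sigma T)U^T\big)^{\bi;\bj}&=(WD_TW^T)^{\bi\bp},\\
\label{d2}
\big((\Diag^{\sigma_{(l)}}S)[H]\big)^{\bi;\bj}
&=S^{\bi p_l}\,H_{[l]}^{\bi\bp},\\
\label{d3}
(\Diag^{\sigma_{(k+1)}}S)[H]&=\Diag^\sigma(S[\diag H]).
\end{align}
\end{lemma}

\begin{proof}
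Reordering factors gives
$\prod_sU^{j_sq_s}=\prod_sU^{p_sq_{\sigma(s)}}$. Hence the left side of
\eqref{d1} is $\sum_{\mathbf r}W^{\bi\mathbf r}T^{\mathbf r}
W^{\bp\mathbf r}$, where $\mathbf r=\bq\sigma$. The left side of
\eqref{d2} is the sum of $S^{\bi a}H^{ab}$ over the pairs $(a,b)$ subject
to $a=p_l$, $b=i_l$, and $i_s=p_s$ for $s\ne l$. This equals the right
side because $H$ is symmetric. In \eqref{d3} the constraints are $a=b$
and $\bi=\bp$.
\end{proof}

Since $D_T$ is diagonal, every matrix $X$ of the same size satisfies
\begin{equation}
\label{comm}
(XD_T-D_TX)^{\bi\bp}=(T^{\bp}-T^{\bi})\,X^{\bi\bp}.
\end{equation}
Both main theorems rest on the following consequence. Note that $B$ need
not be orthogonal.

\begin{lemma}
\label{lem:comm}
If $T$ is block-constant and $B$ is block-diagonal, then $B^{\otimes k}$
commutes with $D_T$.
\end{lemma}

\begin{proof}
If $(B^{\otimes k})^{\bi\bp}\ne0$, then $i_s\sim p_s$ for all $s$, and so
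$T^{\bp}=T^{\bi}$. Apply \eqref{comm}.
\end{proof}

%**********************************************************************
\section{A perturbation result for eigenvectors}
\label{sec:eig}

Suppose that $\mu\in\R^n_\downarrow$, and consider any $E\in S^n$ and
$U\in O^n$ with
\begin{equation}
\label{spec}
\Diag\mu+E=U(\Diag\lambda)U^T,\qquad\lambda=\lambda(\Diag\mu+E).
\end{equation}
Put $\eps=\|E\|$. All $O(\cdot)$ estimates are for $\eps\to0$. Their
constants depend only on $\mu$ and, in Section~\ref{sec:main}, on $k$ and
$T$; they do not depend on $E$ or on the choice of $U$. Define the matrix
$K=O(\eps)$ by
\[
K^{ij}=\frac{E^{ij}}{\mu_j-\mu_i}\quad\text{if }i\not\sim j,
\qquad K^{ij}=0\quad\text{if }i\sim j .
\]

\begin{lemma}
\label{lem:eig}
If \eqref{spec} holds and $B=U_\inn$, then $U=(I+K)B+O(\eps^2)$.
\end{lemma}

\begin{proof}
Multiplying \eqref{spec} by $U$ on the right and taking entries gives
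\begin{equation}
\label{eig}
(\mu_j-\mu_i)U^{ij}=(EU)^{ij}-(\lambda_j-\mu_j)U^{ij}.
\end{equation}
By \eqref{weyl} the right side is $O(\eps)$, so $U_\out=O(\eps)$.
Substituting this back into the right side of \eqref{eig}, we get
\[
U^{ij}=\frac{(EB)^{ij}}{\mu_j-\mu_i}+O(\eps^2)
\qquad\text{for }i\not\sim j.
\]
Now $B^{qj}=0$ unless $\mu_q=\mu_j$. Therefore $(KB)^{ij}$ equals this
fraction when $i\not\sim j$, and is zero when $i\sim j$. In other words,
$U_\out=KB+O(\eps^2)$.
\end{proof}

%**********************************************************************
\section{The two calculus rules}
\label{sec:main}

Each rule involves a family of linear maps from $k$-tensors to
$(k+1)$-tensors, indexed by $l\in\N_k$. We write $\bi(l{:}a)$ for the
multi-index $\bi$ with its $l$-th entry replaced by $a$.

\subsection{Divided differences}

The first family is given by
\[
\big(T^{(l)}_\out\big)^{\bi a}=
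\frac{T^{\bi(l:a)}-T^{\bi}}{\mu_a-\mu_{i_l}}
\quad\text{if }a\not\sim i_l,
\qquad
\big(T^{(l)}_\out\big)^{\bi a}=0\quad\text{if }a\sim i_l .
\]
Part~(ii) of the next theorem contains Theorem~5.1 and Corollary~5.8 of
\cite{SendovB}, where it is assumed in addition that $U_m$ converges.

\begin{theorem}
\label{thm:out}
Let $\mu\in\R^n_\downarrow$, let $T$ be a block-constant $k$-tensor, and
let $\sigma$ be a permutation of $\N_k$.
\begin{enumerate}
\item For $E\in S^n$ and $U\in O^n$ satisfying \eqref{spec},
\[
U(\Diag^\sigma T)U^T-\Diag^\sigma T
=\sum_{l=1}^k\big(\Diag^{\sigma_{(l)}}T^{(l)}_\out\big)[E]+O(\|E\|^2).
\]
\item Let $M_m\in S^n$ satisfy $M_m\to0$ and $M_m/\|M_m\|\to M$, and let
$U_m\in O^n$ satisfy
$\Diag\mu+M_m=U_m(\Diag\lambda(\Diag\mu+M_m))U_m^T$. Then, for all
matrices $H_1,\dots,H_k$,
\begin{multline*}
\lim_{m\to\infty}
\Big(\frac{U_m(\Diag^\sigma T)U_m^T-\Diag^\sigma T}{\|M_m\|}\Big)
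[H_1,\dots,H_k]\\
=\sum_{l=1}^k\big(\Diag^{\sigma_{(l)}}T^{(l)}_\out\big)
[H_1,\dots,H_k,M_\out],
\end{multline*}
and the same holds with $M$ in place of $M_\out$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $W=U^{\otimes k}$, $C=(U_\inn)^{\otimes k}$, and
$L=K_{[1]}+\cdots+K_{[k]}=O(\eps)$. Taking the $k$-th Kronecker power in
Lemma~\ref{lem:eig} gives
\[
W=(I+K)^{\otimes k}C+O(\eps^2)=C+LC+O(\eps^2).
\]
By Lemma~\ref{lem:comm}, $C$ commutes with $D_T$. As $C=W+O(\eps)$, it
follows that
\[
WD_T-D_TW=(LD_T-D_TL)C+O(\eps^2)=(LD_T-D_TL)W+O(\eps^2).
\]
Multiply on the right by $W^T$ and use \eqref{comm}:
\[
(WD_TW^T-D_T)^{\bi\bp}
=\sum_{l=1}^k(T^{\bp}-T^{\bi})K_{[l]}^{\bi\bp}+O(\eps^2)
=\sum_{l=1}^k\big(T^{(l)}_\out\big)^{\bi p_l}E_{[l]}^{\bi\bp}+O(\eps^2).
\]
The last step is the definition of $K$ and of $T^{(l)}_\out$, since
$K_{[l]}^{\bi\bp}$ and $E_{[l]}^{\bi\bp}$ vanish unless
$\bp=\bi(l{:}p_l)$. By \eqref{d1} and \eqref{d2}, this is~(i).

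For (ii), take $E=M_m$, divide by $\|M_m\|$, and let $m\to\infty$. This
gives the formula with $M$. By \eqref{d2}, replacing $M$ by $M_\out$
changes nothing, because $(T^{(l)}_\out)^{\bi p_l}=0$ when $p_l\sim i_l$.
\end{proof}

\subsection{Inflated diagonals}

Here $\mu\in\R^n$ is arbitrary. The second family, and its companion
$T^{\tau_l}$, are given by
\[
\big(T^{\tau_l}_\inn\big)^{\bi a}=
\begin{cases}T^{\bi(l:a)},&\text{if }a\sim i_l,\\
0,&\text{otherwise,}\end{cases}
\qquad
\big(T^{\tau_l}\big)^{\bi a}=
\begin{cases}T^{\bi},&\text{if }a=i_l,\\
0,&\text{otherwise.}\end{cases}
\]
The next result is Theorem~5.4 of \cite{SendovB}, together with its
Corollary~5.6.

\begin{theorem}
\label{thm:in}
Let $U\in O^n$ be block-diagonal, and let $M\in S^n$ and $h\in\R^n$ satisfy
$U^TM_\inn U=\Diag h$. Let $\sigma$ be a permutation of $\N_k$, let
$H_1,\dots,H_k$ be any matrices, and put $\tilde H_s=U^TH_sU$.
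\begin{enumerate}
\item If $T$ is a block-constant $(k+1)$-tensor, then
\begin{gather*}
U\big(\Diag^\sigma(T[h])\big)U^T=(\Diag^{\sigma_{(k+1)}}T)[M],\\
\langle T[h],\tilde H_1\circ_\sigma\cdots\circ_\sigma\tilde H_k\rangle
=\langle T,H_1\circ_{\sigma_{(k+1)}}\cdots\circ_{\sigma_{(k+1)}}H_k
\circ_{\sigma_{(k+1)}}M_\inn\rangle .
\end{gather*}
\item If $T$ is a block-constant $k$-tensor and $l\in\N_k$, then
\begin{gather*}
U\big(\Diag^\sigma(T^{\tau_l}[h])\big)U^T
=(\Diag^{\sigma_{(l)}}T^{\tau_l}_\inn)[M],\\
\langle T^{\tau_l}[h],\tilde H_1\circ_\sigma\cdots\circ_\sigma
\tilde H_k\rangle
=\langle T^{\tau_l}_\inn,H_1\circ_{\sigma_{(l)}}\cdots
\circ_{\sigma_{(l)}}H_k\circ_{\sigma_{(l)}}M_\inn\rangle .
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, the second identity follows from the first, applied to
$M_\inn$ in place of $M$, by evaluating at $H_1,\dots,H_k$ and using
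\eqref{had} on both sides. We prove the first identities. Put
$W=U^{\otimes k}$.

(i) The tensor $T[h]$ is block-constant, so by Lemma~\ref{lem:comm} and
\eqref{d1} the left side is $\Diag^\sigma(T[h])$. Corresponding diagonal
blocks of $M$ and $\Diag h$ are similar, and so have equal traces. As
$T^{\bi a}$ is constant when $a$ ranges over a block, this gives
$T[h]=T[\diag M]$. Now use \eqref{d3}.

(ii) We have $(T^{\tau_l}[h])^{\bi}=T^{\bi}h^{i_l}$, that is,
$D_{T^{\tau_l}[h]}=D_T(\Diag h)_{[l]}$. By Lemma~\ref{lem:comm},
\[
WD_T(\Diag h)_{[l]}W^T=D_T\big(U(\Diag h)U^T\big)_{[l]}
=D_T(M_\inn)_{[l]} .
\]
Since $T$ is block-constant, the $(\bi,\bp)$ entry of the last matrix is
$(T^{\tau_l}_\inn)^{\bi p_l}M_{[l]}^{\bi\bp}$. Now use \eqref{d1} and
\eqref{d2}.
\end{proof}

%**********************************************************************
\section{The eigenvector expansion as a consequence}
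\label{sec:last}

In \cite{SendovB} the following statement, Theorem~4.2 there, is the input
to the first rule. It also supplies the hypotheses of the second rule in
applications. We deduce it from the results above, so that the lemma of
\cite{LewisSendov} is not needed for that purpose either. Let
$I_1,\dots,I_r$ be the blocks.

\begin{corollary}
In the setting of Theorem~\ref{thm:out}(ii), suppose that $U_m\to U$. Then:
\begin{enumerate}
\item $U$ is block-diagonal.
\item $U^TM_\inn U=\Diag h$, where on each block $h$ lists the eigenvalues
of the corresponding diagonal block of $M$ in nonincreasing order.
\item For $i\in I_l$, $j\in I_s$, and $t\in\N_r$,
\[
\sum_{p\in I_t}U_m^{ip}U_m^{jp}=\delta_{ij}\delta_{lt}
+\frac{\delta_{lt}-\delta_{st}}{\mu_i-\mu_j}M^{ij}\|M_m\|+o(\|M_m\|),
\]
where the fraction is read as zero if $l=s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate from Lemma~\ref{lem:eig}. Part (iii) is
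Theorem~\ref{thm:out} for $k=1$, with $T$ the indicator vector of $I_t$.
For (ii), put $x_m=(\lambda(\Diag\mu+M_m)-\mu)/\|M_m\|$. The equations
\eqref{eig} with $i\sim j$ say that
\[
(U_m)_\inn\Diag x_m=(M_mU_m)_\inn/\|M_m\| .
\]
By (i), $(U_m)_\inn\to U$ and the right side tends to $M_\inn U$. Hence
$\Diag x_m\to U^TM_\inn U$. The limit is therefore diagonal and, like each
$x_m$, nonincreasing on every block. Its diagonal blocks are similar to
those of $M$, which identifies its entries.
\end{proof}

%**********************************************************************
\begin{thebibliography}{99}

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, New York,
1997.

\bibitem{Carlsson} M.~Carlsson, Perturbation theory for the spectral
decomposition of Hermitian matrices, arXiv:1809.09480, 2018.

\bibitem{DK} D.~Drusvyatskiy and C.~Kempton, Variational analysis of
spectral functions simplified, arXiv:1506.05170, 2015.

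\bibitem{GHR} Y.~Grabovsky, O.~Hijab, and I.~Rivin, Differentiability of
functions of matrices, arXiv:math/0310086, 2003.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators},
2nd ed., Springer, Berlin, 1976.

\bibitem{Lewis} A.~S.~Lewis, Derivatives of spectral functions,
\emph{Math. Oper. Res.} 21 (1996), 576--588.

\bibitem{LewisSendov} A.~S.~Lewis and H.~S.~Sendov, Twice differentiable
spectral functions, \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 368--386.

\bibitem{SendovA} H.~S.~Sendov, Generalized Hadamard product and the
derivatives of spectral functions, arXiv:math/0404347, 2004.

\bibitem{SendovB} H.~S.~Sendov, Interactions between the generalized
Hadamard product and the eigenvalues of symmetric matrices,
arXiv:math/0404348, 2004.

\bibitem{SendovC} H.~S.~Sendov, On the higher-order derivatives of spectral
functions: two special cases, arXiv:math/0404349, 2004.

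\bibitem{Sendov07} H.~S.~Sendov, The higher-order derivatives of spectral
functions, \emph{Linear Algebra Appl.} 424 (2007), 240--281.

\bibitem{Veysseire} L.~Veysseire, A theory of functions of several
variables applied to square matrices, arXiv:1712.07998, 2017.

\end{thebibliography}

\end{document}
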